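# Nesting Depth of Homomorphism Counting in ReLU Networks with Hierarchical Node Individualization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Ego Graph Neural Networks (HE-GNNs) nest node individualization inside message passing. Soeteman and ten Cate showed that, with Sum aggregation and ReLU, nesting depth $n$ suffices to count homomorphisms from an $n$-node pattern. If the network may multiply, or if degrees are bounded, depth $0$ suffices for all trees. We show that without these concessions their first bound is asymptotically optimal, even for trees: some $n$-node trees need depth $n-O(\sqrt n)$. More generally, we determine the required depth for every linear combination of homomorphism counts, with or without Min and Max aggregation. The answer is exact for piecewise affine combination functions, and exact up to one level for ReLU. For single patterns the same lower bounds hold for Boolean node classifiers. Consequently, one multiplication in an ordinary GNN can be worth arbitrarily many levels of individualization.

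## 1 Introduction

Message-passing graph neural networks (GNNs) separate no more nodes than the Weisfeiler-Leman test (WL) does [9, 16]. Two common remedies are to supply homomorphism counts as input features [1] and to rerun the network with individualized nodes. Soeteman and ten Cate [14] connected the two. Their HE-GNNs nest individualization to depth $d$, which costs about $|G|^d$ runs of message passing on a graph $G$. They prove two upper bounds on the depth needed to count homomorphisms from a rooted pattern $F$.

First, depth $|F|$ suffices with Sum aggregation and ReLU [14, Theorem 5.6]. Second, the *ego-rank* of $F$, which is $0$ for trees, suffices if the combination functions may multiply or the input degree is bounded [14, Theorem 5.9]. Since the cost is exponential in the depth, one would like to obtain the second bound under the hypotheses of the first.

We show that this is impossible and determine what can be achieved. Our main contributions are:

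- We introduce the *tour-rank* of a pattern and prove that it is exactly the depth needed with Sum aggregation and piecewise affine combination functions. ReLU networks need at most one more level. They do need it for every tree other than a path rooted at an end. Some $n$-node trees require depth $n-2\sqrt{n-1}+2$.
- We give a corresponding characterization, by *branch-rank*, when Min and Max aggregation are also available. Binary trees still require depth $(n-1)/2$.
- We extend the lower bounds to node classifiers. The depth hierarchy of ReLU HE-GNNs is therefore infinite even among classifiers that are invariant under WL.

**Related work.** The homomorphism counts that an architecture *determines* are known for higher-order WL [4, 11] and for many subgraph GNNs [17]. Logics with non-reusable variables are separated in [12]. To our knowledge, all earlier lower bounds on nesting depth, including those in [14], rest on pairs of indistinguishable graphs. Such arguments give nothing for tree patterns, whose counts WL already determines.

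Our question concerns uniform expressiveness, where one network must work on all graphs; see [8] for a survey. Recent work in this setting treats polynomial counting constraints [15] and networks with built-in homomorphism aggregation [7]. Closest in method are Rosenbluth, Tönshoff and Grohe [13] and Grohe and Rosenbluth [6]. They limit ordinary Sum GNNs by examining which polynomials can arise on parameterized families of graphs, and we start from this idea.

We also borrow three tools: Ramsey's theorem as a way to force order-invariance [10], inclusion-exclusion to isolate one pattern, as in the study of motif parameters [3], and the passage from decision problems to multiples of a polynomial in algebraic complexity [2].

## 2 Background and notation

**Graphs.** Graphs are finite, simple and undirected. Each node is labeled by a subset of a fixed finite set $P$, which may be empty. We write $x\sim y$ for adjacency. A *pointed graph* $(G,v)$ has a distinguished node, and a *pattern* $F$ is a connected graph with a distinguished root. A *homomorphism* preserves edges and maps each node to a node whose label contains its own. We write $\hom(F,(G,v))$ for the number of homomorphisms from $F$ to $G$ that send the root to $v$.

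A *motif parameter* is a function $f=\sum_{F\in\mathfrak F}\alpha_F\hom(F,\cdot)$, where $\mathfrak F$ is a nonempty finite set of pairwise non-isomorphic patterns and all $\alpha_F$ are nonzero reals. Rooted subgraph counts and induced subgraph counts have this form, by Möbius inversion (cf. [3]).

**Hierarchical Ego GNNs.** We use the model of [14]. A GNN is a finite sequence of layers, each of which updates an embedding $e:V\to\mathbb R^k$ by
$$e'(v)=\mathrm{COM}\big(e(v)\oplus \mathrm{AGG}\{\!\{e(y)\mid y\sim v\}\!\}\big),$$
where $\oplus$ is concatenation. A HE-GNN of depth $0$ is a GNN. A HE-GNN of depth $d>0$ is a pair $(\mathcal B,\mathcal C)$ consisting of a HE-GNN of depth $d-1$ and a GNN. For each node $v$, it runs $\mathcal B$ on the input embedding extended by a bit that *marks* $v$, and appends the result at $v$ to the input embedding of $v$. It then runs $\mathcal C$.

The input of the whole network is the $0/1$ encoding of the labels. The network *computes* $f$ if its output at $v$ is $f(G,v)$ for all pointed graphs. It computes a node classifier if its output is positive exactly on the accepted pointed graphs.

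**Combination and aggregation functions.** A function is *piecewise affine* if there are finitely many affine *tests* such that the function is affine on each set where all tests have constant sign in $\{-,0,+\}$. It need not be continuous. Feed-forward ReLU networks with real weights are piecewise affine and Lipschitz. We call a HE-GNN *piecewise affine*, or *ReLU*, if all its combination functions are of that kind. Aggregation is pointwise Sum, Min or Max, with value $0$ on the empty multiset. A *Sum-ReLU* HE-GNN is a ReLU HE-GNN that uses only Sum.

## 3 Counting homomorphisms with Sum aggregation

An *ordering* of a pattern is an enumeration $w_1,\dots,w_n$ of its nodes that starts with the root, and in which every other node has an earlier neighbor. Consider two conditions on an ordering and a set $S$ of nodes:

1. If $w_i\sim w_j$ and $j>i+1$, then $w_i\in S$.
2. For each $i<n$, some path from $w_i$ to $w_{i+1}$ has all its inner nodes in $S\cap\{w_1,\dots,w_i\}$.

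The *tour-rank* of the pattern is the least size of a set $S$ that satisfies both conditions for some ordering. Informally, we walk through the pattern and must mark each node that we will refer to or pass through again.

**Proposition 3.1.** *A pattern with $n\ge2$ nodes has tour-rank at most $n-2$. A tree with $n$ nodes has tour-rank $n-\lambda-\nu$. Here $\lambda$ is the number of childless nodes, and $\nu$ is the largest number of nodes with exactly one child on a root-to-leaf path.*

**Example 3.2.** The following trees all have ego-rank $0$.

| Pattern | Nodes $n$ | Tour-rank |
|---|---|---|
| Path with $2\ell$ edges, rooted in the middle | $2\ell+1$ | $\ell$ |
| Complete binary tree of height $h$ | $2^{h+1}-1$ | $2^h-1$ |
| Spider: $k\geq2$ paths of length $k$ from the root | $k^2+1$ | $n-2k+1$ |

**Theorem 3.3.** *Let $f$ be a motif parameter and let $\tau$ be the largest tour-rank of its patterns.*

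1. *The least depth of a piecewise affine HE-GNN with Sum aggregation that computes $f$ is $\tau$.*
2. *The least depth of a Sum-ReLU HE-GNN that computes $f$ is $\tau$ or $\tau+1$.*
3. *The latter depth is $\tau+1$ if $\tau\ge1$ and one of the patterns of tour-rank $\tau$ is a tree.*

Thus the bound $n$ of [14, Theorem 5.6] can be lowered to $n-1$ for $n\geq 2$. Already for unlabeled spiders, it cannot be lowered below $n-2\sqrt{n-1}+2$.

All proofs are in the appendix. For the lower bound, we replace each node of a host graph by a large class of twins. The output of the network then becomes a polynomial in the class sizes, whose monomials come from walks. Entering a class multiplies the monomial by the size of that class, unless the class contains a mark. This forces condition 2. A cancellation argument forces condition 1.

For some patterns even approximation is impossible. Call a tree *rigid* if the identity is its only endomorphism that preserves distance from the root. For instance, the spider becomes rigid when the $i$-th node of its $i$-th path is given a feature $p$, for each $i$.

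**Theorem 3.4.** *For every rigid tree $F$ of tour-rank $\tau\geq1$ there is an $\varepsilon>0$ with the following property. For every Sum-ReLU HE-GNN of depth at most $\tau$, there are arbitrarily large $(G,v)$ on which its output is not within a factor $|G|^\varepsilon$ of $\hom(F,(G,v))$.*

## 4 Counting homomorphisms with Min and Max aggregation

Max aggregation can broadcast a number without scaling it, which removes the need for condition 2. The *branch-rank* of a pattern is the least size of a set that satisfies condition 1 for some ordering.

**Proposition 4.1.** *The branch-rank of a tree is the number of its nodes with at least two children.*

**Theorem 4.2.** *Let $f$ be a motif parameter and let $\beta$ be the largest branch-rank of its patterns. With Sum, Min and Max aggregation, the least depth of a piecewise affine HE-GNN that computes $f$ is $\beta$. For ReLU HE-GNNs it is $\beta$ or $\beta+1$.*

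Adding Max therefore reduces the depth for spiders from $n-O(\sqrt n)$ to at most $2$. For complete binary trees it saves at most one level.

## 5 Comparison with other models

### 5.1 Relationship with homomorphism count enriched GNNs

An $\mathfrak F$-GNN is a GNN that receives the counts $\hom(F,\cdot)$, for $F\in\mathfrak F$, as additional input features [1]. A HE-GNN can simulate it by first computing these counts. Sections 3 and 4 do not exclude a shallower simulation of its *decisions*, since an inequality can sometimes be decided without computing either side.

We exclude this too. For a pattern $F$ with $n$ nodes, let $\mathsf{cls}_F$ accept $(G,v)$ if
$$\sum_{y\sim v}\hom(F,(G,y))\ \ge\ \#\{\text{walks of length } n+1 \text{ from } v \text{ to a node of degree } 1\}.$$
This classifier is computed by an $\{F\}$-GNN with Sum and ReLU.

**Theorem 5.1.** *For every pattern $F$, all statements of Theorems 3.3 and 4.2 about $f=\hom(F,\cdot)$ also hold for the classifier $\mathsf{cls}_F$.*

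In particular, let $F$ be a tree of tour-rank $\tau\ge1$. Sum-ReLU HE-GNNs of depth $d$ compute all Sum-ReLU $\{F\}$-GNN classifiers if and only if $d\ge\tau+1$.

### 5.2 Relationship with GNNs that multiply

For the unlabeled path in Example 3.2, the homomorphism count is the square of the number of walks of length $\ell$ from $v$. For the binary tree, it is obtained from the constant $1$ by $h$ rounds of summing and squaring. Theorem 5.1 thus gives:

**Corollary 5.2.**

1. *For every $d\ge2$, some ordinary GNN with Sum, ReLU and a single multiplication computes a classifier for which Sum-ReLU HE-GNNs need depth exactly $d$.*
2. *For every $h\ge1$, some such GNN with $h$ multiplications computes a classifier for which piecewise affine HE-GNNs need depth $2^h-1$, even with Min and Max.*

These classifiers are invariant under WL. Nesting therefore adds arithmetic power that separating power does not measure.

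## 6 Limitations and directions for further research

**The last level.** Outside the case of Theorem 3.3(3), we determine the ReLU depth only up to one level. Both values occur. An unlabeled cycle has tour-rank $1$, and it is counted at depth $1$ by propagating the mark.

**Other architectures.** We do not treat Mean aggregation, smooth activations or subgraph restrictions. Our proofs also use the fact that, as in [14], inner networks receive only labels and marks.

**Graph size and approximation.** The graphs witnessing our lower bounds depend on the network, as they must by the bounded-degree result of [14]. We have not optimized their size. It remains open how depth trades off against network size for a given degree bound, and which depth is needed to approximate counts of unlabeled patterns.

# Missing proofs

## A Proofs of rank formulas and upper bounds in sections 3 and 4

**Proof of Propositions 3.1 and 4.1.** Every prefix of an ordering induces a connected graph. Hence $S=\{w_1,\dots,w_{n-2}\}$ satisfies both conditions.

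In an ordering of a tree, parents precede their children. Condition 1 thus forces every node with two or more children into $S$. In a depth-first ordering it forces nothing else. This proves Proposition 4.1.

The last node $w_n$ is a leaf. Let $w$ be a non-leaf that is not an ancestor of $w_n$, and let $w_i$ be its last descendant. Then $w$ is an inner node of the path from $w_i$ to $w_{i+1}$, so condition 2 forces $w\in S$. Only leaves and one-child ancestors of $w_n$ can therefore lie outside $S$. Conversely, all of these can be omitted for a depth-first ordering, and such an ordering can be made to end at any given leaf. ∎

We will also use that **in a tree, condition 2 implies condition 1**. Indeed, if $w_j$ is a child of $w_i$ and $j>i+1$, then $w_i$ is an inner node of the path from $w_{j-1}$ to $w_j$.

Networks can be padded to greater depth by ignoring the output of an inner network. They can be run side by side by concatenating embeddings and, at each level, executing the layers of one after those of the other. All upper bounds in Theorems 3.3, 4.2 and 5.1 therefore follow from the next lemma.

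**Lemma A.1.** *Suppose an ordering of $F$ and a set $S$ satisfy condition 1. Using Sum and Max, $\hom(F,\cdot)$ is computed by a piecewise affine HE-GNN of depth $|S|$, and by a ReLU HE-GNN of depth $|S|+1$. If condition 2 also holds, Max is not needed.*

*Proof.* Put $S_i=S\cap\{w_1,\dots,w_i\}$. For $i=n,\dots,1$ we compute a non-negative function $T_i(\bar z,x)$, where $\bar z$ has one mark for each node of $S_i$. It satisfies the following invariant: for every homomorphism $h$ from the subgraph induced by $w_1,\dots,w_i$ to $G$, the value $T_i(h(S_i),h(w_i))$ is the number of extensions of $h$ to $F$. Start with $T_n=1$.

Given marks $\bar z$ for $S_{i-1}$, let $\gamma_i(\bar z,y)\in\{0,1\}$ indicate that the label of $y$ contains that of $w_i$, and that $y$ is adjacent to the marks of all neighbors of $w_i$ in $S_{i-1}$. One Sum-ReLU layer computes $\gamma_i$. Define
$$Y_i(\bar z,y)=\gamma_i(\bar z,y)\cdot\begin{cases}T_i(\bar z,y)&\text{if } w_i\notin S,\\ T_i(\bar zy,y)&\text{if } w_i\in S.\end{cases}$$
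The second case uses one level of nesting. The output of the network is $Y_1$.

If $w_i\sim w_{i+1}$, put $T_i(\bar z,x)=\sum_{y\sim x}Y_{i+1}(\bar z,y)$. The invariant holds by condition 1.

Otherwise all earlier neighbors of $w_{i+1}$ lie in $S$. We must then deliver the sum of $Y_{i+1}(\bar z,y)$ over all $y$ to $h(w_i)$. One Sum step produces this total at $h(s)$, for any earlier neighbor $s$ of $w_{i+1}$. We multiply by the mark bit of $h(s)$, which erases the values at all other nodes, and continue in one of two ways.

- With Max, we replace each value by the maximum over its closed neighborhood, $n$ times. The total reaches $h(w_i)$ because $w_1,\dots,w_i$ induce a connected graph.
- Under condition 2, we take $s$ to be the last inner node of the given path. We move the total back along the image of the path by Sum steps, multiplying by the mark bit at each inner node.

Every product used is of the form $\gamma\cdot Y$, where $\gamma\in\{0,1\}$ is computed in one layer from labels and marks. The function "$Y$ if $\gamma>0$, else $0$" is piecewise affine. This proves the first claim.

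For ReLU, let $W_0=1$ and $W_{\ell+1}(x)=W_\ell(x)+\sum_{y\sim x}W_\ell(y)$. After $\ell$ aggregation steps, every value $Y$ at $x$ lies in $[0,W_\ell(x)]$, for all choices of marks. Hence
$$\gamma\cdot Y=\mathrm{ReLU}\big(Y-(1-\gamma)W_\ell(x)\big).$$
An inner Sum-ReLU GNN, run with $x$ marked, supplies $(1-\gamma)W_\ell(x)$. It places the bit $1-\gamma$ at $x$ and $0$ elsewhere, spreads this bit to distance $\ell$, and then applies the recurrence for $W$ to these bits $\ell$ times. These GNNs run alongside the existing inner networks, so they increase the depth only at the innermost level. ∎

## B Proofs of lower bounds in sections 3 and 4

Fix a piecewise affine HE-GNN $\mathcal A$ of depth $d$. It consists of GNNs at *levels* $0,\dots,d$, where level $j$ runs with $j$ marks. Let $D$ be its total number of layers.

### B.1 Symbolic runs

Let $H$ be a graph without isolated nodes. Its *blow-up* $H[a]$ replaces each node $x$ by an independent *class* of $a_x$ nodes with the label of $x$, and joins the classes of adjacent nodes completely. We identify $x$ with its class and write $[y]$ for the class of $y$.

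A *curve* assigns to each $a_x$ either the constant $1$ or a nonconstant polynomial in $t$ with natural coefficients. For $s$ variables and an integer $B\geq2$, the *standard curve* sets the $i$-th variable to $t^{B^s+B^i}$, for $0\le i<s$. On this curve, distinct monomials of degree less than $B$ get distinct exponents, and higher degree gives a higher exponent.

A *state* is a tuple $(z_1,\dots,z_j;y)$ of marks and a current node, taken up to permutations within classes. The embedding at a given layer depends only on the state. Along a curve, the set of states is the same for all large $t$.

Fix the marks and write $x^\circ$ for an unmarked node of class $x$. The Sum aggregate of an embedding $e$ at $y$ is
$$\sum_{x\sim[y]}a_x\,e(x^\circ)\ +\sum_{z\text{ marked},\ [z]\sim[y]}\big(e(z)-e([z]^\circ)\big).\tag{1}$$
For a marked class of size $1$, the two terms involving $x^\circ$ cancel, and we omit both.

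By induction along the computation, every entry of an embedding or aggregate is eventually a polynomial in $t$. The following *decisions* are therefore eventually constant at each state and layer:

- the sign of each test;
- for each coordinate of a Min or Max, the first neighboring state, in a fixed order, that attains the extremum.

The *symbolic run* repeats the computation with these decisions fixed and with the $a_x$ as indeterminates. Its entries are polynomials of degree at most $D$, which give the true values on the curve for large $t$.

**Traces.** Expanding the recursion writes each entry as a sum over *traces*. A trace repeatedly passes from an entry to one of the entries from which it was computed, and stops at a constant. A step that changes the state is of one of four kinds:

- a *paid move* to $x^\circ$, through the first sum in (1), which contributes the variable $a_x$;
- a *return* to $z$ or $[z]^\circ$, through the second sum in (1);
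- a *jump* to the neighbor selected by Min or Max;
- a *marking*, from $(\bar z;y)$ to the output of the next level at $(\bar zy;y)$.

Apart from variables, each step contributes a factor that is $0$, $\pm1$, or a coefficient of an affine piece. The product of these factors is the *coefficient* of the trace.

The *script* of a trace records all its choices except the targets of paid moves. A return is recorded by its sign and the least index of the mark $z$. The number of scripts is bounded in terms of $\mathcal A$ alone. An index $i\geq1$ is an *anchor* of a script if a marking follows the $i$-th paid move with no other paid move in between. There are at most $d$ anchors.

**Lemma B.1.** *Fix an initial entry and a script with $m$ paid moves. Let $c(p_1,\dots,p_m)$ be the coefficient of the trace whose paid moves enter the classes $p_1,\dots,p_m$, or $0$ if there is no such trace. Then $c=c_0c_1\cdots c_m$, where:*

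1. *$c_i$ depends only on $p_i$ and $p_{i+1}$, where these exist, and on the $p_s$ for anchors $s<i$;*
2. *$c_i$ takes values in a finite set that depends only on $\mathcal A$;*
3. *if $i<m$ and $c_i\ne0$, then $p_{i+1}$ is adjacent to a class determined by the other arguments of $c_i$.*

*Proof.* Cut the script after each paid move into segments $0,\dots,m$. Up to its final paid move, a segment is determined by the state at which it begins. For $i\geq1$, that state consists of the marks and $p_i^\circ$. Marks are added only in segment $0$ and in segments whose index is an anchor. By induction, the state at the beginning of segment $i$ thus depends only on $p_i$ and the $p_s$ for anchors $s<i$.

Let $c_i$ be the product of the factors in segment $i$. Set it to $0$ if the state at its beginning is undefined or one of its steps is impossible. The three properties follow. ∎

**The refined run.** For Sum-ReLU networks we can fix more data. Two nodes of one class receive the same aggregates, and at level $d$ their inputs differ only in mark bits. The combination functions are Lipschitz, so each difference $e(z)-e([z]^\circ)$ at level $d$ is bounded independently of $t$. Being eventually polynomial, it is eventually constant.

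The *refined* symbolic run treats these constants as further decisions and substitutes them in (1). Its traces never return to a class of nonconstant size at level $d$. Every return to such a class therefore uses one of the first $d-1$ marks. We do not apply Lemma B.1 to the refined run.

### B.2 The host graph

Let $F$ have node set $V$, edge set $E$, root $u$ and $n$ nodes. We say that $\mathcal A$ is *too shallow* for $F$ in each of the following cases:

- **(a)** $d$ is less than the branch-rank of $F$;
- **(b)** $\mathcal A$ uses only Sum, and $d$ is less than the tour-rank of $F$;
- **(c)** $\mathcal A$ is Sum-ReLU, and $F$ is a tree of tour-rank at least $\max(d,1)$.

In case (c), "symbolic run" will mean the refined run. In all cases $E\neq\emptyset$.

The host $H_N$ has a *main node* $(w,\xi)$ for each $w\in V$ and each map $\xi$ from the edges at $w$ to $\{1,\dots,N\}$. This node has the label of $w$, and the values of $\xi$ are its *coordinates*. Nodes $(w,\xi)$ and $(w',\xi')$ are adjacent if $e=ww'\in E$ and $\xi(e)=\xi'(e)$. There is also an unlabeled path $r=y_0,y_1,\dots,y_{n+1}$, the *tail*, and $r$ is adjacent to all nodes $(u,\xi)$. We only use curves on which all main classes have nonconstant size.

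For a pattern $F'$, put
$$Q_{F'}=\sum_h\ \prod_{w\in F'}a_{h(w)},$$
where $h$ ranges over the homomorphisms from $F'$ to $H_N$ that send the root to a neighbor of $r$. For a node $v$ of class $r$, this equals $\sum_{y\sim v}\hom(F',(H_N[a],y))$.

**Slots.** Given a set of $2|E|$ numbers, split it into consecutive pairs $i_e<j_e$, one for each $e\in E$. The corresponding *slot* consists of all $(w,\xi)$ with $\xi(e)\in\{i_e,j_e\}$ for every edge $e$ at $w$.

Choose one endpoint of each edge as its head. For $A\subseteq E$, let $x^A_w$ be the node over $w$ whose $e$-coordinate is $j_e$ if $w$ is the head of $e$ and $e\notin A$, and $i_e$ otherwise. The nodes $x^A_w$ induce a copy of $(V,A)$. Define
$$\mu_A=\prod_{w\in V}a_{x_w^A},\qquad \Lambda(\Phi)=\sum_{A\subseteq E}(-1)^{|E\setminus A|}\,[\mu_A]\Phi .$$
Here $\Phi$ is viewed as a polynomial in the variables of the slot, so the coefficient $[\mu_A]\Phi$ is a polynomial in the remaining variables.

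**Lemma B.2.** *The constant term of $\Lambda(Q_{F'})$ is the number of root-preserving homomorphisms from $F'$ to $F$ that are bijective on both nodes and edges.*

*Proof.* The coefficient of the monomial $\mu_A$ in $Q_{F'}$ counts the root-preserving homomorphisms to $F$ that are bijective on nodes and use only edges of $A$. One with edge image $A_0$ contributes $\sum_{A\supseteq A_0}(-1)^{|E\setminus A|}$ in total. This is $1$ if $A_0=E$ and $0$ otherwise. ∎

**Lemma B.3.** *Suppose $\mathcal A$ is too shallow for $F$. For all $K$ and $M$ there is an $N$ such that the following holds for every curve on $H_N$.*

*Let $X$ be a set of at most $K$ classes that contains the tail. Let $\Phi$ be an affine combination of entries of the symbolic run, at states whose classes all lie in $X$. Then there are $M$ slots, built from pairwise disjoint sets of numbers not occurring in $X$, whose operators satisfy*
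$$\Lambda_1(\Phi')=\dots=\Lambda_M(\Phi')=0.$$
*Here $\Phi'$ arises from $\Phi$ by setting all variables outside $X$ and the slots to $0$.*

*Proof.* In cases (a) and (b), consider the functions $c_i$ of Lemma B.1, for all scripts and all initial entries at states over $X$. An argument list contains at most $q=(d+2)|E|$ numbers.

Color each $q$-set $J$ of numbers not occurring in $X$ by the table of all these functions on arguments that lie in $X$ or have all coordinates in $J$. In the table, each number of $J$ is replaced by its rank in $J$. The number of colors is bounded independently of $N$ and the curve. For large $N$, Ramsey's theorem gives a set of $2|E|M+q$ numbers all of whose $q$-subsets have the same color. Let $I$ consist of its $2|E|M$ smallest elements. Padding small sets with the remaining elements shows:

> $(*)$ On arguments that lie in $X$ or have all coordinates in $I$, each $c_i$ is invariant under order-preserving renamings, within $I$, of the numbers from $I$ that occur.

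In case (c), let $I$ be any set of $2|E|M$ numbers not occurring in $X$. In all cases, split $I$ into $M$ consecutive blocks and form their slots.

Fix one slot and a monomial $\kappa$ in the variables of $X$ and the other slots. Consider the traces with monomial $\kappa\mu_A$, for any $A\subseteq E$. Group them by initial entry, by script, and by the list of paid classes with each $x_w^A$ replaced by the symbol $w$. A group enumerates $V$ as $w_1,\dots,w_n$, in order of payment. For each $A$ it contains at most one trace. Let $c(A)$ be its coefficient, or $0$ if there is none.

It suffices to prove that $\sum_A(-1)^{|E\setminus A|}c(A)=0$ for each group. Suppose this fails for some group, and fix $A$ with $c(A)\ne0$. Let $S$ be the set of nodes of $F$ paid for at anchors, so that $|S|\le d$.

*Step 1: condition 2, in cases (b) and (c).* There are no jumps, so the trace visits only classes of its initial state and classes it has paid for. Within the slot it thus visits exactly the $x_w^A$, each for the first time by its paid move. Among the visited classes, the only edge leaving the slot joins $x_u^A$ to $r$. Hence $w_1=u$.

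Let $R$ be the set of $w$ such that the trace returns to $x_w^A$. Delete the parts of the trace outside the slot. What remains gives a walk in $F$ that goes from $w_i$ to $w_{i+1}$ through $R\cap\{w_1,\dots,w_i\}$. So $w_1,\dots,w_n$ is an ordering, and $R$ satisfies condition 2. Moreover $R\subseteq S$, because a class that is paid for only once can be re-entered only if it was marked during its first visit.

In case (c) we have $|R|\le\max(d-1,0)$, and condition 2 implies condition 1. This contradicts the assumption on the tour-rank. From now on we are in case (a) or (b).

*Step 2: $S$ satisfies condition 1.* Suppose $e=w_iw_j$ is an edge with $j>i+1$ and $w_i\notin S$. By Lemma B.1(1), no factor has both $x^A_{w_i}$ and $x^A_{w_j}$ as arguments.

Adding $e$ to an edge set, or removing it, only switches the $e$-coordinate of its head between $i_e$ and $j_e$. These numbers are consecutive in $I$. In a factor that has the head as an argument, no other argument uses either of them. By $(*)$, all factors are unchanged. The terms of the alternating sum therefore cancel in pairs, a contradiction.

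*Step 3: the enumeration is an ordering.* Suppose $w\ne u$ has no earlier neighbor. Let $x'$ be the node of the slot over $w$ that differs from $x_w^A$ in every coordinate. Consider the factor whose segment ends with the paid move into $x_w^A$. None of its other arguments uses $i_e$ or $j_e$ for an edge $e$ at $w$. By $(*)$, the factor stays nonzero when $x_w^A$ is replaced by $x'$.

By Lemma B.1(3), $x_w^A$ and $x'$ then have a common neighbor. Since $w\neq u$, this is a main node. It must agree with both of them in the same coordinate, which is impossible. So every node other than $u$ has an earlier neighbor, and in particular $w_1=u$.

Steps 2 and 3 show that the branch-rank is at most $d$. In case (b), Step 1 shows in addition that the tour-rank is at most $d$. Either conclusion contradicts our assumption. ∎

### B.3 Exact and approximate counts

**Proof of the lower bounds in Theorems 3.3 and 4.2.** Suppose $\mathcal A$ computes $f$ and is too shallow for one of its patterns $F$. Ranks do not depend on labels. We may therefore assume that $F$ has the least total label size among the patterns of $f$ with the same unlabeled rooted graph.

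Append a Sum layer at level $0$. The network now outputs $\sum_{F'}\alpha_{F'}Q_{F'}$ at class $r$. Take $N$ from Lemma B.3, with $M=1$ and $X$ the tail. Use the standard curve on all variables, with $B$ larger than $D$ and all pattern sizes. The symbolic output $\Phi$ agrees with $\sum_{F'}\alpha_{F'}Q_{F'}$ on this curve for large $t$, so the two polynomials are equal.

By Lemma B.3, $\Lambda_1(\Phi)$ has constant term $0$. By Lemma B.2 and the choice of $F$, only $F'=F$ contributes to this term. Its contribution is $\alpha_F|\mathrm{Aut}(F)|\ne0$, a contradiction. ∎

**Proof of Theorem 3.4.** Use the refined run on the host $H=F$, at the class of the root $u$. Number the nodes by $\iota(w)\in\{0,\dots,n-1\}$, put $B=n^2+1$, and take the curve
$$a_w=t^{\sigma_w},\qquad \sigma_w=(\mathrm{dist}(u,w)+1)B^n+B^{\iota(w)}.$$
Let $\mu=\prod_{w\ne u}a_w$, and let $k\le n^2B^n$ be its exponent in $t$. Any monomial with exponent $k$ has degree less than $B$. Reducing modulo $B^n$ shows that it equals $\mu$.

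The homomorphism count is $\sum_h\prod_{w\ne u}a_{h(w)}$, summed over the root-preserving endomorphisms of $F$. No such $h$ increases the distance of a node from $u$. By rigidity, each $h$ other than the identity decreases one. Its exponent is then at most $k-B^n+nB^{n-1}<k$. So the count is $(1+o(1))t^k$.

A trace with monomial $\mu$ would give a walk from $u$ through all nodes that re-enters at most $\max(d-1,0)<\tau$ of them. The re-entered nodes would satisfy condition 2, and hence condition 1, for the order of first visits. So there is no such trace.

The output is therefore eventually a polynomial in $t$ without a term $t^k$. Its absolute value is $O(t^{k-1})$ or $\Omega(t^{k+1})$. Since the graph has at most $nt^{\max_w\sigma_w}$ nodes, we can take $\varepsilon=1/(2\max_w\sigma_w)$. ∎

## C Proofs for section 5

We first show that the operators $\Lambda_i$ also detect multiples of low degree.

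**Lemma C.1.** *Consider a real polynomial ring whose variables are divided into parameters and $M$ further blocks. For each block $i$, let $\Lambda_i$ be a linear functional on the polynomials in that block, with $\Lambda_i(1)=0$. Extend it to the whole ring by treating all other variables as scalars. Let $h_i$ be a polynomial in block $i$, with $h_i(0)=0$ and $\Lambda_i(h_i)\ne0$, and let $c$ be a polynomial in the parameters.*

*If $g\ne0$ and $\deg g<M/2$, then $\Lambda_i\big((c+h_1+\dots+h_M)\,g\big)\ne0$ for some $i$.*

*Proof.* For each block, choose a basis consisting of $1$, $h_i$, and polynomials $p$ with $p(0)=0=\Lambda_i(p)$. Call the latter *neutral*. The products of a parameter monomial with one basis element from each block form a basis of the ring. The *width* of such a product is the number of blocks whose factor is not $1$.

Let $k\le\deg g$ be the largest width occurring in $g$, and let $g_k$ be the part of that width. The part of width $k+1$ in $(c+\sum_i h_i)g$ is $Ug_k$, where $U$ replaces one factor $1$ by the corresponding $h_i$ in all possible ways.

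The map $U$ preserves the parameter monomial and the neutral factors. Fix these, and suppose there are $k-j$ neutral factors. Then $U$ acts as the inclusion matrix $U_j$ from the $j$-subsets to the $(j+1)$-subsets of a set of size $m=M-k+j>2j$. This matrix is injective [5], as the identity
$$U_j^{\top}U_j=U_{j-1}U_{j-1}^{\top}+(m-2j)\,\mathrm{Id}\qquad(U_{-1}=0)$$
shows. So $Ug_k\ne0$, and $(c+\sum_i h_i)g$ contains a basis product with a factor $h_i$, for some $i$.

The operator $\Lambda_i$ sends basis products with the factor $h_i$ to nonzero multiples of distinct basis products. It sends all other basis products to $0$. The claim follows. ∎

**Proof of Theorem 5.1.** The upper bounds follow from Lemma A.1. For the lower bounds, suppose $\mathcal A$ computes $\mathsf{cls}_F$ and is too shallow for $F$. Take $N$ from Lemma B.3 for
$$K=2(d+1)+D+n+2,\qquad M=2D+1.$$

*Two curves.* Give the classes $y_0,\dots,y_n$ size $1$. Write $b$ for the size of $y_{n+1}$, and $a$ for the main variables. The homomorphisms counted by $Q_F$ do not reach $y_{n+1}$, so $Q_F$ becomes a polynomial $Q(a)$ of degree $n$. Its homogeneous part $Q^*$ of degree $n$ counts the homomorphisms that use only main nodes.

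Put $a$ on the standard curve with $B>nD$, and set $b=Q(a)+\delta$ for $\delta\in\{0,1\}$. For large $t$, the nodes of degree $1$ are exactly those of class $y_{n+1}$, and $b$ walks of length $n+1$ lead to them from $r$. So $r$ is accepted for $\delta=0$ and rejected for $\delta=1$.

*A polynomial that changes sign.* Compare the symbolic runs for the two curves, in order of evaluation. They coincide up to the first decision on which they differ. Depending on the kind of that decision, let $\Phi$ be:

- the value of the test;
- the difference of the two selected candidates for the extremum; or
- the relevant coordinate of $e(z)-e([z]^\circ)$, minus its constant value for $\delta=0$.

If all decisions agree, let $\Phi$ be the output at $r$. In each case $\Phi$ has different eventual signs on the two curves. It is an affine combination of entries of the symbolic run for $\delta=0$, taken at no more than two states.

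*It yields a multiple of $b-Q^*$.* Substitute $1$ for the variables of $y_0,\dots,y_n$ in $\Phi$. Give the main variables weight $1$ and give $b$ weight $n$. Let $\Phi^*\neq0$ be the part of largest weight, and let $\omega\le nD$ be this weight. For both values of $\delta$,
$$\Phi(a,Q(a)+\delta)=\Phi^*(a,Q^*(a))+\text{terms of degree less than }\omega .$$
If $\Phi^*(a,Q^*(a))$ were nonzero, it would be homogeneous of degree $\omega$ and would determine the eventual sign on both curves. So it is zero. Division with remainder in $b$ gives
$$\Phi^*=(b-Q^*)\,g,\qquad g\ne0,\quad \deg g\le D.$$

*Contradiction.* Let $X$ consist of the tail, the classes of the states used in $\Phi$, and the classes occurring in one monomial of $g$. Then $|X|\le K$. Apply Lemma B.3, and set all variables outside $X$ and the resulting slots to $0$. By the choice of $X$, the polynomial $g$ remains nonzero.

Each $\Lambda_i$ commutes with the substitution in the tail and lowers weight by exactly $n$. Since it annihilates the restriction of $\Phi$, it also annihilates the restriction of $\Phi^*$.

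On the other hand, $F$ is connected, and no edge joins a slot to another slot or to a main node of $X$. Hence $b-Q^*$ restricts to $c+h_1+\dots+h_M$, where $c$ involves only variables of $X$, and $-h_i$ is the part of $Q^*$ in the variables of slot $i$. We have $h_i(0)=0$ and $\Lambda_i(1)=0$, and Lemma B.2 gives $\Lambda_i(h_i)=-|\mathrm{Aut}(F)|\ne0$. By Lemma C.1, some $\Lambda_i$ does not annihilate the restriction of $\Phi^*$. This contradiction completes the proof. ∎
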